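\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Ts}{T_{*}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
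\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\DP}{DP}

\title{Sharp Query Complexity of Gradient Estimation by Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of finding the direction of the gradient of a smooth function $f\colon\R^n\to\R$, up to error $\varepsilon$, when function values can only be compared. Its quantum query complexity was known up to a constant factor to be $\Theta(\log(n/\varepsilon))$. We prove that it equals
\[
\frac1\pi\ln\frac{\sqrt n}{\varepsilon}+\Theta\Big(\ln^{1/3}\frac{\sqrt n}{\varepsilon}\Big),
\]
uniformly in $n$ and $\varepsilon$ as $\sqrt n/\varepsilon\to\infty$. The leading term is the same for every constant success probability. Our lower bounds also answer two questions of Carolan and Childs about searching an ordered list of $m$ items: allowing error does not improve the constant $1/\pi$, and $\frac1\pi\ln m+O(1)$ quantum queries do not suffice. For classical comparisons, we give a deterministic gradient estimator with $(n-1)\log_2(1/\varepsilon)+4n$ queries, which is within an additive $4n$ of optimal even among randomized algorithms.
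\end{abstract}

\section{Introduction}

In optimization from preference feedback, one can learn which of two candidates is better, but not by how much. For an objective $f\colon\R^n\to\R$, this access is modeled by a comparison oracle
\begin{align}\label{eq:comp}
O_f^{\mathrm{Comp}}(\x,\y)=\begin{cases}1& f(\x)>f(\y),\\ -1& f(\x)<f(\y),\end{cases}
\end{align}
with an arbitrary value in $\{-1,1\}$ on ties. The oracle carries no information about the length of the gradient, but it determines the direction. Recovering this direction is a subroutine in comparison-based methods for convex minimization~\cite{KNT21,RM26} and for finding stationary points~\cite{WZTZL26}.

Tao, Zhang, Wang, Zhang, and Li~\cite{TZWZL} studied this subroutine in its own right. They gave a randomized algorithm with error $\varepsilon$ and failure probability $\eta$ that makes $O(n\log(1/\varepsilon)\log(1/\eta))$ comparisons, and proved an $\Omega(n\log(1/\varepsilon))$ lower bound. Scheinberg and Xiong~\cite{SX26} obtained the same lower bound for normal directions of preference relations, with algorithms that match it up to logarithmic factors in $n$.

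A quantum algorithm may compare points in superposition, through the unitary
\begin{align}\label{eq:qcomp}
O_{f,Q}^{\mathrm{Comp}}\colon|\x\rangle|\y\rangle|c\rangle\mapsto|\x\rangle|\y\rangle\big|c\oplus\tfrac12\big(1-O_f^{\mathrm{Comp}}(\x,\y)\big)\big\rangle,\qquad c\in\{0,1\}.
\end{align}
Ref.~\cite{TZWZL} showed that $O(\log(n/\varepsilon)\log(1/\eta))$ such queries suffice. The algorithm feeds a coherent binary search into Jordan's gradient algorithm~\cite{Jor05}, as is also done in quantum convex optimization~\cite{AGGW20,CCLW20}. Ref.~\cite{TZWZL} also gave an $\Omega(\log(1/\varepsilon))$ lower bound and conjectured that it can be attained. Recently, Krivcenko, Nguyen, and de Wolf~\cite{KNW26} proved that learning a halfspace takes $\Theta(\log(n/\varepsilon))$ quantum membership queries, even if it passes through the origin. A comparison for a linear function is such a query. Their theorem therefore rules out the conjecture and settles the complexity up to a constant factor.

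Two questions remain: what the complexity actually is, and whether binary search followed by Jordan's algorithm is the right method. Already for $n=2$ the problem is essentially ordered search, where the first question has a long history~\cite{FGGS99}. H{\o}yer, Neerbek, and Shi~\cite{HNS02} proved that exact search of $m$ items takes $\frac1\pi(\ln m-1)$ queries, with a smaller constant when error is allowed. Carolan and Childs~\cite{CC26} recently achieved $\frac1\pi\ln m+o(\log m)$. They left open the best constant for bounded error, and whether $o(\log m)$ can be replaced by $O(1)$.

\paragraph{Main results.}
We use the formulation of~\cite{TZWZL}.

\begin{problem}[Gradient estimation]\label{prob:est}
The input consists of $n\ge2$, $\varepsilon\in(0,1/\sqrt2)$, $L,\gamma>0$, a point $\x\in\R^n$, and a comparison oracle for an $L$-smooth function $f$ with $\|\nabla f(\x)\|\ge\gamma$. Find a unit vector at distance at most $\varepsilon$ from $\g\coloneqq\nabla f(\x)/\|\nabla f(\x)\|$.
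\end{problem}

Let $\Q_\eta(n,\varepsilon)$ be the least number of queries to~\eqref{eq:qcomp} with which Problem~\ref{prob:est} can be solved with failure probability at most $\eta$ on every instance. Define
\begin{align}\label{eq:Tstar}
\Ts\coloneqq\frac1\pi\ln\frac{\sqrt n}{\varepsilon}.
\end{align}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n$ and $\varepsilon$ with $\Ts\ge C$,
\[
\Ts+\tfrac1{50}\,\Ts^{1/3}\ \le\ \Q_{1/3}(n,\varepsilon)\ \le\ \Ts+C\,\Ts^{1/3}.
\]
\end{theorem}

This follows from Theorems~\ref{thm:upper} and~\ref{thm:second}. We also prove the following; see Table~\ref{tab:main}.
\begin{itemize}[leftmargin=*]
\item High success probability costs only an additive term (Theorem~\ref{thm:upper}): for $\eta\le1/2$,
\[
\Q_\eta\le\Ts+O\big(\Ts^{1/3}\ln^{2/3}(1/\eta)+\ln(1/\eta)\big).
\]
\item Low success probability saves only an additive term (Theorem~\ref{thm:converse}): for $p\le 1/2$,
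\[
\Q_{1-p}\ge\Ts-O\big(\Ts^{1/3}\ln^{2/3}(1/p)\big).
\]
\item Ordered search needs $(\frac1\pi-o(1))\ln m$ queries for any constant success probability. It needs $\frac1\pi\ln m+\Omega(\ln^{1/3}m)$ queries for success probability $2/3$, and hence for exact algorithms (Corollary~\ref{cor:search}).
\item Classically, $(n-1)\log_2(1/\varepsilon)+4n$ comparisons suffice deterministically (Theorem~\ref{thm:classical}).
\end{itemize}
All bounds count queries only. We make no claim about gate complexity.

\begin{table}[ht]
\caption{Query complexity of gradient estimation with success probability $2/3$.}
\label{tab:main}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\hline
 & Previous work & This paper\\
\hline
Classical & $\Theta(n\log(1/\varepsilon))$, randomized~\cite{TZWZL} & $(n-1)\log_2(1/\varepsilon)+O(n)$, deterministic\\
Quantum & $\Theta(\log(n/\varepsilon))$~\cite{TZWZL,KNW26} & $\frac1\pi\ln(\sqrt n/\varepsilon)+\Theta(\ln^{1/3}(\sqrt n/\varepsilon))$\\
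\hline
\end{tabular}
\end{table}

Our quantum algorithm uses the one-dimensional iteration and the log-Gaussian wave packet of~\cite{CC26}. We add a way of reading an $n$-dimensional direction off that iteration without uncomputing it, and an analysis with exponential tails. Our lower bounds follow the multiplicative adversary method~\cite{Spa08}, a continuous version of which is also used in~\cite{KNW26}. Here the new ingredients are a one-query inequality that gives the constant $1/\pi$ in every dimension, and a remainder term in it that gives the second-order bound.

\section{Preliminaries}

\subsection{Notation}
A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\|\cdot\|$ for Euclidean and $L^2$ norms, $\e_i$ for the standard basis vectors, and $\z=(z_1,\tilde\z)\in\R\times\R^{n-1}$. The Laplacian is $\nabla^2$, and $\sgn 0=1$. The Fourier transform on $L^2(\R^d)$ is
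\[
\cF\phi(\bxi)=\hat\phi(\bxi)=(2\pi)^{-d/2}\int\phi(\z)e^{-i\ip{\bxi}{\z}}\dd\z .
\]
Let $\chi_d(\z)=(2\pi)^{-d/4}e^{-\|\z\|^2/4}$. Then $\chi_d^2$ is the density of $\mathcal N(0,I_d)$ and $\hat\chi_d^2$ is the density of $\mathcal N(0,I_d/4)$. Whenever an exponent $s$ is in use, we put $\alpha\coloneqq\pi s$. Note that $(\sqrt n/\varepsilon)^{2s}=e^{2\alpha\Ts}$.

\subsection{Operator Inequalities}
For a nonnegative self-adjoint operator $A$, the expression $\ip{\phi}{A\phi}\in[0,\infty]$ denotes its quadratic form. Operator inequalities are meant as inequalities of forms. We use three classical facts.

\begin{fact}[Hardy--Herbst inequality~\cite{Her77}; see also~\cite{FLS08}]\label{fac:hardy}
For $0<s<d/2$, on $L^2(\R^d)$,
\[
(-\nabla^2)^s\ \ge\ 4^s\,\frac{\Gamma((d+2s)/4)^2}{\Gamma((d-2s)/4)^2}\,\|\z\|^{-2s}.
\]
\end{fact}
For $s=1$ and $d\ge3$ the constant is $(d-2)^2/4$. For $d=1$, the duplication and reflection formulas for $\Gamma$ turn it into
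\begin{align}\label{eq:Cs}
C_s\coloneqq\frac{1}{\pi}\,\Gamma(\tfrac12+s)^2(1-\sin\pi s),\qquad 0<s<\tfrac12 .
\end{align}
In particular $C_s\to1$ as $s\to0$.

\begin{fact}[L\"owner--Heinz inequality~\cite{Hei51}]\label{fac:heinz}
If $A\ge B\ge0$ are self-adjoint, possibly unbounded, then $A^s\ge B^s$ for $0<s\le1$.
\end{fact}

\begin{fact}[A consequence of the Feynman--Kac formula~\cite{Sim79}]\label{fac:heat}
Let $P\ge0$ be a continuous function on $\R$ and let $r>0$. Then $e^{-r(-\partial_x^2+P)}$ has a nonnegative kernel that is at most $(4\pi r)^{-1/2}e^{-(x-x')^2/4r}$.
\end{fact}

\subsection{Quantum Queries and the Fourier Transform}
A $T$-query algorithm draws a classical random seed, alternates $T$ oracle calls with input-independent unitaries on a finite-dimensional space, and measures in the computational basis. The space, and the finite set of pairs of points that the query register can hold, are arbitrary and may depend on the seed. Controlled queries are allowed, and intermediate measurements can be deferred.

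Let $\Sigma$ be multiplication by $\sgn$ on $L^2(\R)$, and let $U\coloneqq\cF^\dagger\Sigma\cF\Sigma$. An even function $\phi$ is determined by its \emph{profile} $F(u)\coloneqq\sqrt2\,e^{u/2}\hat\phi(e^u)$, $u\in\R$. If $\xi$ has density $|\hat\phi|^2$, then $\ln|\xi|$ has density $|F|^2$.

\begin{proposition}[{\cite[proof of Lemma~3.3]{CC26}, in the Fourier variable}]\label{prop:CC}
The unitary $U$ maps even functions to even functions, and it acts on profiles by $\hat F(\tau)\mapsto\lambda(\tau)\hat F(\tau)$, where
\[
\lambda(\tau)=-i\tan\Big(\frac\pi4-\frac{i\pi\tau}2\Big).
\]
\end{proposition}

To check the signs, note that for even $\phi$ and $\xi>0$ we have $\widehat{U\phi}(\xi)=\frac1{i\pi}\,\mathrm{p.v.}\!\int_0^\infty\frac{2\xi}{\xi^2-\xi'^2}\hat\phi(\xi')\dd\xi'$. On profiles this is convolution with $e^{v/2}/(i\pi\sinh v)$. The formula follows from $\mathrm{p.v.}\!\int_\R e^{cv}/\sinh v\dd v=\pi\tan(\pi c/2)$ at $c=\frac12-i\tau$.

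\section{Classical Algorithm}

\subsection{Directional Preference}
Both of our algorithms use the directional preference test of~\cite{KNT21,TZWZL}. For a unit vector $\bv$ and $\Delta>0$, let $\DP(\bv,\Delta)\coloneqq O_f^{\mathrm{Comp}}(\x+\frac{2\gamma\Delta}{L}\bv,\x)$.

\begin{lemma}[\cite{TZWZL}]\label{lem:dp}
If $\DP(\bv,\Delta)=1$ then $\ip{\g}{\bv}\ge-\Delta$. Otherwise $\ip{\g}{\bv}\le\Delta$.
\end{lemma}
\begin{proof}
By smoothness, for all $r>0$ and $\z\in\R^n$,
\begin{align}\label{eq:taylor}
\Big|\frac{f(\x+r\z)-f(\x)}{r\|\nabla f(\x)\|}-\ip{\g}{\z}\Big|\le\frac{Lr\|\z\|^2}{2\gamma}.
\end{align}
Take $\z=\bv$ and $r=2\gamma\Delta/L$.
\end{proof}

\subsection{Gradient Estimation}

\begin{algorithm}[ht]
\caption{Deterministic Gradient Estimation}
\label{algo:classical}
\DontPrintSemicolon
Set $\Delta=\varepsilon/(30n)$ and form the list of vectors $\DP(\e_i,\Delta)\,\e_i$, $i=1,\dots,n$\;
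\For{$j=1$ \KwTo $\lceil\log_2n\rceil$}{
 Split the list into pairs, leaving at most one vector unpaired\;
 \ForEach{pair $(\bu,\bu')$}{
  Write $\bw(\vartheta)=-\sin\vartheta\,\bu+\cos\vartheta\,\bu'$ and set $(\vartheta_-,\vartheta_+,\vartheta)=(0,\pi/2,\pi/4)$\;
  \For{$k=1$ \KwTo $\lceil\log_2(1/\varepsilon)\rceil+j$}{
   \leIf{$\DP(\bw(\vartheta),\Delta)=1$}{$\vartheta_-\leftarrow\vartheta$}{$\vartheta_+\leftarrow\vartheta$}
   $\vartheta\leftarrow(\vartheta_-+\vartheta_+)/2$\;
  }
  Merge the pair into the single vector $\cos\vartheta\,\bu+\sin\vartheta\,\bu'$\;
 }
}
\Return the remaining vector $\bv$\;
\end{algorithm}

Algorithm~\ref{algo:classical} describes $\g$ by $n-1$ angles arranged in a binary tree, a parametrization also used in vector quantization~\cite{HKKMZ25}. The angles on one level act in orthogonal planes. If each has error $\delta$, the whole level contributes error at most $\delta$, however many angles it has. This is why no $\log n$ factor appears.

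\begin{theorem}\label{thm:classical}
Algorithm~\ref{algo:classical} always solves Problem~\ref{prob:est}, and it makes at most $(n-1)\log_2(1/\varepsilon)+4n$ queries to~\eqref{eq:comp}.
\end{theorem}

\begin{proof}
Obtain $\g'$ from $\g$ by setting to zero each coordinate whose sign is misreported in the first line. By Lemma~\ref{lem:dp}, $\|\g-\g'\|\le\sqrt n\Delta$. Hence that lemma also holds for $\g'$, with tolerance $\Delta'=2\sqrt n\Delta$. The list is always orthonormal, and its vectors have nonnegative inner product with $\g'$.

Consider a merge in round $j$, and write $(\ip{\g'}{\bu},\ip{\g'}{\bu'})=\rho(\cos\vartheta^*,\sin\vartheta^*)$ with $\rho\ge0$ and $\vartheta^*\in[0,\pi/2]$. Since $\ip{\g'}{\bw(\vartheta)}=\rho\sin(\vartheta^*-\vartheta)$, the inequalities
\[
\rho\sin(\vartheta^*-\vartheta_-)\ge-\Delta',\qquad \rho\sin(\vartheta^*-\vartheta_+)\le\Delta'
\]
hold initially and are preserved. At the end $|\vartheta-\vartheta_\pm|\le2^{-j}\varepsilon$, so $|\ip{\g'}{\bw(\vartheta)}|\le2^{-j}\varepsilon\rho+\Delta'$.

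The final vectors $\bw(\vartheta)$ of the $n-1$ merges, together with $\bv$, form an orthonormal basis. Within one round the numbers $\rho^2$ sum to at most $1$. So the distance from $\g$ to the ray spanned by $\bv$ is at most
\[
\Big(\sum_{j\ge1}4^{-j}\varepsilon^2\Big)^{1/2}+\sqrt n\Delta'+\sqrt n\Delta\le\frac{\varepsilon}{\sqrt3}+\frac{\varepsilon}{10}<\frac{\varepsilon}{\sqrt2}.
\]
The angle $\varphi$ between $\g$ and $\bv$ is thus acute, and $\|\g-\bv\|\le\sqrt2\sin\varphi<\varepsilon$.

After round $j\ge0$, exactly $\lceil n/2^j\rceil-1$ merges remain. The round numbers of all merges therefore sum to at most $2n$, and there are at most $n+(n-1)\lceil\log_2(1/\varepsilon)\rceil+2n$ queries.
\end{proof}

\section{Quantum Algorithm for Gradient Estimation}\label{sec:quantum}

Fix an integer $T>\Ts$ and set
\begin{align}\label{eq:params}
\alpha=\tfrac38\sqrt{1-\Ts/T},\qquad s=\alpha/\pi,\qquad w^2=\pi^2\alpha T,\qquad u_0=-\ln\sqrt n-\tfrac\pi2(T-\Ts).
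\end{align}
Thus $s<1/4$ and $s^2w^2=\alpha^3T$. Let $\phi$ be the even function with profile
\[
F_0(u)=(2\pi w^2)^{-1/4}e^{-(u-u_0)^2/4w^2},
\]
and let $\Phi(\z)=\phi(z_1)\chi_{n-1}(\tilde\z)$.

For an even integer $D$, let $G_D=\sqrt{2\pi/D}\cdot\{-D/2,\dots,D/2-1\}^n$. The quantum Fourier transform on this grid is $\cF_D|\z\rangle=D^{-n/2}\sum_{\bxi\in G_D}e^{-i\ip{\bxi}{\z}}|\bxi\rangle$. We identify $|\z\rangle$ with the normalized indicator function of the cell $\z+[0,\sqrt{2\pi/D})^n$, and write $\Pi_D$ for the orthogonal projection of $L^2(\R^n)$ onto the span of these functions.

\begin{algorithm}[ht]
\caption{Quantum Gradient Estimation by Alternating Reflections}
\label{algo:quantum}
\DontPrintSemicolon
\KwIn{number of iterations $T>\Ts$, grid size $D$}
Draw a Haar-random orthogonal matrix $W$ and prepare $\Pi_D\Phi/\|\Pi_D\Phi\|$\;
\For{$t=1$ \KwTo $T$}{
 With one query, apply $|\z\rangle\mapsto O_f^{\mathrm{Comp}}\big(\x+\frac{\gamma}{LD}W\z,\x\big)|\z\rangle$ by phase kickback\;
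 Apply $\cF_D$, then $|\bxi\rangle\mapsto\sgn(\xi_1)|\bxi\rangle$, then $\cF_D^\dagger$\;
}
Apply $\cF_D$ and measure $\bxi$; set $\bv=W\bxi/\|\bxi\|$, or $\bv=\e_1$ if $\bxi=0$\;
\Return $\DP(\bv,1/2)\,\bv$\;
\end{algorithm}

The intuition is as follows. The first reflection is the sign of the coordinate $\ip{\g}{\z}$. Up to a global sign, the second is the sign of a momentum conjugate to this coordinate, and we can apply it without knowing $\g$. Each iteration squeezes the state towards the unknown hyperplane $\g^\perp$ by a factor close to $e^\pi$. Once the state has thickness $\delta$, its Fourier transform has a component of size $1/\delta$ along $\g$, and noise of size $\sqrt n$ in the other directions. So we can stop at $\delta\approx\varepsilon/\sqrt n$ and measure. No inner product is ever written to a register, and hence none has to be uncomputed.

We analyze the \emph{ideal process} on $L^2(\R^n)$. It takes a uniformly random unit vector $\g$ and measures $\bxi$ in the state $\cF(R\sigma_\g)^T\Phi$, where $\sigma_\g$ is multiplication by $\sgn\ip{\g}{\z}$ and $R=\cF^\dagger\sgn(\xi_1)\cF$. Call $\bxi$ \emph{good} for $\g$ if $\bxi\neq0$ and $\bxi/\|\bxi\|$ is at distance less than $\varepsilon$ from $\g$ or from $-\g$. Let $\eta_\infty$ be the probability that the outcome of the ideal process is not good. The following two lemmas are proved in Appendix~\ref{app:upper}.

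\begin{lemma}\label{lem:packet}
If $\xi$ has density $|\widehat{U^T\phi}|^2$, then $\E|\xi|^{-2s}\le\sqrt2\exp\big(-2su_0-2\alpha T+\frac73\alpha^3T\big)$.
\end{lemma}

\begin{lemma}\label{lem:grid}
For every $\eta'>\eta_\infty$ there is a grid size $D=D(n,\varepsilon,T,\eta')$ such that, on every instance of Problem~\ref{prob:est}, the outcome $\bxi$ in Algorithm~\ref{algo:quantum} is good for $W^\top\g$ with probability at least $1-\eta'$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every integer $T>\Ts$ and a suitable $D=D(n,\varepsilon,T)$, Algorithm~\ref{algo:quantum} solves Problem~\ref{prob:est} with $T+1$ queries to~\eqref{eq:qcomp} and failure probability at most
\[
20\exp\Big(-\frac{(T-\Ts)^{3/2}}{4\sqrt T}\Big).
\]
Consequently $\Q_\eta(n,\varepsilon)\le\Ts+O\big(\Ts^{1/3}\ln^{2/3}(1/\eta)+\ln(1/\eta)\big)$ for $0<\eta\le1/2$.
\end{theorem}

\begin{proof}
In the ideal process $g_1\ne0$ almost surely. Let $\bb=\tilde\g/g_1$ and define the unitary shear $(S\Psi)(\z)=\Psi(z_1+\ip{\bb}{\tilde\z},\tilde\z)$. It commutes with $R$, and $\sigma_\g=\sgn(g_1)\,S\sgn(z_1)S^{-1}$. Therefore
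\begin{align}\label{eq:shear}
\big(\cF(R\sigma_\g)^TS\Phi\big)(\bxi)=\pm\,\widehat{U^T\phi}(\xi_1)\;\hat\chi_{n-1}(\tilde\bxi-\xi_1\bb).
\end{align}
We show that the process would succeed if it started from $S\Phi$, and then that $S\Phi$ is close to $\Phi$. Put $\Lambda=\exp(-\alpha(T-\Ts)+\frac73\alpha^3T)$.

Measuring~\eqref{eq:shear} gives $\bxi=(\xi_1/g_1)\g+(0,\bzeta)$. Here $\g,\xi_1,\bzeta$ are independent, $\xi_1$ is distributed as in Lemma~\ref{lem:packet}, and $\bzeta\sim\mathcal N(0,I_{n-1}/4)$. Since $\|\y/\|\y\|-\g\|\le2\|\y-\g\|$ for all $\y\neq0$, the outcome is good whenever $2\|\bzeta\||g_1|<\varepsilon|\xi_1|$. Moreover $\E[4\|\bzeta\|^2g_1^2]=(n-1)/n\le1$. By the inequalities of Markov and Jensen, the outcome fails to be good with probability at most
\begin{align}\label{eq:bad}
\E\Big(\frac{2\|\bzeta\||g_1|}{\varepsilon|\xi_1|}\Big)^{2s}\le\varepsilon^{-2s}\,\E|\xi_1|^{-2s}\le\sqrt2\,\Lambda .
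\end{align}
The last step uses Lemma~\ref{lem:packet} and $\varepsilon^{-2s}e^{-2su_0}=e^{2\alpha\Ts+\alpha(T-\Ts)}$.

Next let $\xi$ have density $|\hat\phi|^2$ and let $\y\sim\mathcal N(0,I_{n-1})$, independently of each other and of $\g$. Apply Plancherel's theorem in the first coordinate and use $|e^{iv}-1|^2\le4|v|^{2s}$. This gives
\[
\E_\g\|S\Phi-\Phi\|^2=\E\big|e^{i\xi\ip{\bb}{\y}}-1\big|^2\le4\,\E|\xi|^{2s}\;\E\|\bb\|^{2s}.
\]
As $\ln|\xi|\sim\mathcal N(u_0,w^2)$, we have $\E|\xi|^{2s}=e^{2su_0+2\alpha^3T}$. The vector $\bb$ is distributed as $\tilde\ba/a_1$ for $\ba\sim\mathcal N(0,I_n)$. Since $s<1/4$ and $\E|a_1|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$, Jensen's inequality gives $\E\|\bb\|^{2s}\le2n^s$. Finally $n^se^{2su_0}=e^{-\alpha(T-\Ts)}$, so
\begin{align}\label{eq:close}
\E_\g\|S\Phi-\Phi\|^2\le8\Lambda .
\end{align}

Write $\Phi=S\Phi+(\Phi-S\Phi)$ and project the final state onto the outcomes that are not good. Then \eqref{eq:bad} and~\eqref{eq:close} give $\eta_\infty\le(2\sqrt2+16)\Lambda<20\Lambda$. Choose $D$ by Lemma~\ref{lem:grid} with $\eta'=20\Lambda$. If $\bxi$ is good for $W^\top\g$, then $|\ip{\g}{\bv}|\ge1-\varepsilon^2/2>1/2$. By Lemma~\ref{lem:dp}, the last query then selects the correct sign. Since $\frac38-\frac73(\frac38)^3>\frac14$, we have $\Lambda\le\exp(-(T-\Ts)^{3/2}/(4\sqrt T))$, which proves the first claim.

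For the second, let $\ell=\ln(20/\eta)$. The failure probability is at most $\eta$ as soon as $T-\Ts\ge\max\{(32\ell^2\Ts)^{1/3},\sqrt{32}\,\ell\}$.
\end{proof}

\section{Lower Bounds on Gradient Estimation}

All our lower bounds hold for the linear functions $f(\z)=\gamma\ip{\g}{\z}$, with ties answered by $1$. The \emph{average success probability} of an algorithm is its success probability on this family when $\g$ is a uniformly random unit vector. The classical bound is the usual volume argument (compare~\cite{TZWZL,SX26}), with the constant kept.

\begin{proposition}\label{prop:classical-lower}
A classical algorithm with average success probability at least $1/2$ makes at least $(n-1)\log_2(1/\varepsilon)$ queries to~\eqref{eq:comp} in the worst case.
\end{proposition}

The proof is in Appendix~\ref{app:classical}. Our first quantum bound is the mirror image of Theorem~\ref{thm:upper}.

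\begin{theorem}\label{thm:converse}
There is an absolute constant $C$ such that every quantum algorithm with $T<\Ts$ queries to~\eqref{eq:qcomp} has average success probability at most
\[
C\exp\Big(-\frac{(\Ts-T)^{3/2}}{2\sqrt{\Ts}}\Big).
\]
\end{theorem}

We write $\g=\ba/\|\ba\|$ for a Gaussian vector $\ba$, and expand the state of the algorithm in Hermite polynomials of $\ba$. Progress is measured by the $s$-th moment of one plus the degree. The degree starts at $0$, and success requires degree of order $n/\varepsilon^2$. One query multiplies the moment by at most $(1+\sin\pi s)/(1-\sin\pi s)\approx e^{2\pi s}$, in any dimension. The full proof is in Appendix~\ref{app:converse}.

\begin{theorem}\label{thm:second}
If $\Ts$ exceeds an absolute constant, then every quantum algorithm with average success probability at least $2/3$ makes at least $\Ts+\Ts^{1/3}/50$ queries to~\eqref{eq:qcomp}.
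\end{theorem}

The reason is an uncertainty principle. A query makes nearly maximal progress only if the distance from $\ba$ to the queried hyperplane is spread over many scales. Such a spread forces the moment of order $2s$ to be large, but that moment has a speed limit of its own. For $s$ of order $T^{-1/3}$, the two constraints together cost a constant factor in the moment of order $s$, which is worth $\Omega(T^{1/3})$ queries. The full proof is in Appendix~\ref{app:second}.

In ordered search, one queries the bits of a string $0^j1^{m-j}$ with $0\le j<m$ and must find $j$. The case $n=2$ of our theorems answers the two questions of~\cite{CC26} mentioned above.

\begin{corollary}\label{cor:search}
Quantum ordered search with success probability $p\le1/2$ requires $\frac1\pi\ln m-O(\ln^{1/3}m\cdot\ln^{2/3}(1/p))$ queries in the worst case. With success probability at least $2/3$, it requires $\frac1\pi\ln m+\Omega(\ln^{1/3}m)$ queries.
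\end{corollary}

\begin{proof}
Let $m\ge3$, $n=2$, and $\g=(\cos\varphi,\sin\varphi)$. One comparison gives the sign of $\sin\varphi$, so by symmetry assume $\varphi\in(0,\pi)$. For $0\le i<m$ let $\vartheta_i=\pi(i+1)/m$. A comparison along $(\sin\vartheta_i,-\cos\vartheta_i)$ tells whether $\varphi\le\vartheta_i$. For almost every $\varphi$, these bits form the string $0^j1^{m-j}$ with $j=\lfloor m\varphi/\pi\rfloor$, and $j$ determines $\g$ to error $\varepsilon=\pi/(2m)$. A $T$-query search algorithm thus gives a $(T+1)$-query estimator for linear functions, with $\Ts=\frac1\pi\ln m+O(1)$. Apply Theorems~\ref{thm:converse} and~\ref{thm:second}.
\end{proof}

\section{Conclusions}

We have shown that quantum gradient estimation by comparisons has a sharp threshold at $\Ts=\frac1\pi\ln(\sqrt n/\varepsilon)$ queries, and that success probability $2/3$ costs $\Theta(\Ts^{1/3})$ further queries. Classically, the cost is $(n-1)\log_2(1/\varepsilon)+O(n)$, with or without randomness.

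One quantity governs both sides of the quantum result. In the lower bound, $(1+\sin\pi s)/(1-\sin\pi s)$ limits the growth of a fractional moment of the Hermite degree. In the upper bound, the same number appears as $|\lambda(-is)|^{-2}$, the rate at which the iteration shrinks a negative moment of the frequency. Its logarithm has no quadratic term in $s$, which accounts for the exponent $1/3$.

Some questions remain open. First, we do not know whether $(\Q_\eta-\Ts)/\Ts^{1/3}$ converges, or to what function of $\eta$. Second, Lemma~\ref{lem:grid} gives no explicit grid size, and it would be useful to combine our query count with the near-linear gate count of~\cite{KNW26}. Third, we do not know whether $(1+o(1))\Ts$ queries suffice with failure probability zero in high dimension.

\begin{thebibliography}{99}

\bibitem{AGGW20} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling, and R.~de Wolf. Convex optimization using quantum oracles. \emph{Quantum} 4:220, 2020.

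\bibitem{CC26} J.~Carolan and A.~M. Childs. Optimal quantum algorithms for ordered search. arXiv:2609.34293, 2026.

\bibitem{CCLW20} S.~Chakrabarti, A.~M. Childs, T.~Li, and X.~Wu. Quantum algorithms and lower bounds for convex optimization. \emph{Quantum} 4:221, 2020.

\bibitem{FGGS99} E.~Farhi, J.~Goldstone, S.~Gutmann, and M.~Sipser. Invariant quantum algorithms for insertion into an ordered list. arXiv:quant-ph/9901059, 1999.

\bibitem{FLS08} R.~L. Frank, E.~H. Lieb, and R.~Seiringer. Hardy--Lieb--Thirring inequalities for fractional Schr\"odinger operators. \emph{J. Amer. Math. Soc.} 21:925--950, 2008.

\bibitem{HKKMZ25} I.~Han, P.~Kacham, A.~Karbasi, V.~Mirrokni, and A.~Zandieh. PolarQuant: Quantizing KV caches with polar transformation. arXiv:2502.02617, 2025.

\bibitem{Hei51} E.~Heinz. Beitr\"age zur St\"orungstheorie der Spektralzerlegung. \emph{Math. Ann.} 123:415--438, 1951.

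\bibitem{Her77} I.~W. Herbst. Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$. \emph{Comm. Math. Phys.} 53:285--294, 1977.

\bibitem{HNS02} P.~H{\o}yer, J.~Neerbek, and Y.~Shi. Quantum complexities of ordered searching, sorting, and element distinctness. \emph{Algorithmica} 34(4):429--448, 2002.

\bibitem{Jor05} S.~P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.} 95:050501, 2005.

\bibitem{KNT21} M.~O. Karabag, C.~Neary, and U.~Topcu. Smooth convex optimization using sub-zeroth-order oracles. In \emph{AAAI}, 2021.

\bibitem{KNW26} A.~Krivcenko, T.~Nguyen, and R.~de Wolf. Fast quantum algorithms for learning linear threshold functions. arXiv:2609.40331, 2026.

\bibitem{RM26} P.~Richt\'arik and A.~Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

\bibitem{SX26} K.~Scheinberg and Z.~Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

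\bibitem{Sim79} B.~Simon. \emph{Functional Integration and Quantum Physics}. Academic Press, 1979.

\bibitem{Spa08} R.~\v{S}palek. The multiplicative quantum adversary. In \emph{IEEE Conference on Computational Complexity}, 2008.

\bibitem{TZWZL} X.~Tao, C.~Zhang, H.~Wang, Y.~Zhang, and T.~Li. Gradient testing and estimation by comparisons. arXiv:2405.11454.

\bibitem{WZTZL26} H.~Wang, C.~Zhang, X.~Tao, Y.~Zhang, and T.~Li. Finding stationary points by comparisons. arXiv:2606.27082, 2026.

\end{thebibliography}

\appendix

\section{Auxiliary Lemmas for the Quantum Upper Bound}\label{app:upper}

\subsection{Negative Moment of the Wave Packet}

\begin{proof}[Proof of Lemma~\ref{lem:packet}]
Let $F_T$ be the profile of $U^T\phi$, so that $\E|\xi|^{-2s}=\int e^{-2su}|F_T(u)|^2\dd u$. By Proposition~\ref{prop:CC}, $\hat F_T=\lambda^T\hat F_0$, where
\[
\hat F_0(\tau)=(2w^2/\pi)^{1/4}e^{-w^2\tau^2-iu_0\tau}.
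\]
The function $\lambda$ is analytic for $|\operatorname{Im}\tau|<1/2$. For real $\tau$ and $0\le v\le s$,
\[
|\lambda(\tau-iv)|^2=\frac{\cosh\pi\tau-\sin\pi v}{\cosh\pi\tau+\sin\pi v}\le1 .
\]
We may therefore shift the contour in the Fourier inversion formula. This shows that $e^{-su}F_T(u)$ has Fourier transform $\hat F_T(\tau-is)$.

Using $\frac{1-c}{1+c}\le e^{-2c}$ for $c\in[0,1]$, $\sech y\ge1-y^2/2$, and $\alpha-\alpha^3/6\le\sin\alpha\le\alpha$, we obtain
\[
|\lambda(\tau-is)|^{2T}\le\exp(-2T\sin\alpha\,\sech\pi\tau)\le\exp\big(-2\alpha T+\tfrac13\alpha^3T+w^2\tau^2\big).
\]
Also $|\hat F_0(\tau-is)|^2=\sqrt{2w^2/\pi}\,\exp(-2w^2\tau^2+2\alpha^3T-2su_0)$. Multiply these and integrate over $\tau$. The lemma follows from Plancherel's theorem and $\sqrt{2w^2/\pi}\int e^{-w^2\tau^2}\dd\tau=\sqrt2$.
\end{proof}

\subsection{Passing to a Finite Grid}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
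As $D\to\infty$, we have $\Pi_D\to I$ strongly. We claim that also $\cF_D\Pi_D\to\cF$ strongly. Let $\psi$ be continuous with compact support, and let $\psi_D$ be the step function that equals $\psi(\z)$ on the cell of each $\z\in G_D$. Then $\psi_D\to\psi$ in $L^2$. The value of $\cF_D\psi_D$ on the cell of $\bxi$ is a Riemann sum for $\hat\psi(\bxi)$, so $\cF_D\psi_D\to\hat\psi$ locally uniformly. Since $\|\cF_D\psi_D\|=\|\psi_D\|\to\|\hat\psi\|$, the convergence holds in $L^2$. Such $\psi$ are dense and all the operators are contractions, which proves the claim. The same argument applies to $\cF_D^\dagger$.

Suppose the lemma is false. Then for every even $D$ with $\Pi_D\Phi\ne0$ there is an instance, with normalized gradient $\g_D$, on which a good outcome has probability less than $1-\eta'$. Pass to a subsequence along which $\g_D\to\g$, and fix $W$.

Take any $\z$ with $\ip{W^\top\g}{\z}\neq0$, and let $\z_D$ be the grid point whose cell contains $\z$. With $r=\gamma/(LD)$, the error in~\eqref{eq:taylor} at $W\z_D$ is at most $\|\z_D\|^2/(2D)\to0$. So the phase applied by a query at $\z_D$ equals $\sgn\ip{W^\top\g}{\z}$ for all large $D$. By dominated convergence, the query operators composed with $\Pi_D$ converge strongly to $\sigma_{W^\top\g}$. Likewise the discrete multipliers $\sgn(\xi_1)$ converge to the continuous one. The number of steps is fixed, so the final states converge in $L^2$ to $\cF(R\sigma_{W^\top\g})^T\Phi$.

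Being good is an open condition on the pair $(\bxi,\g)$. By Fatou's lemma, the lower limit of the probability of a good outcome, given $W$, is at least the corresponding probability in the ideal process with direction $W^\top\g$. This direction is uniform when $W$ is random. Applying Fatou's lemma again, to the average over $W$, gives $1-\eta'\ge1-\eta_\infty$, a contradiction.
\end{proof}

\section{Proofs of the Lower Bounds}

It suffices to treat algorithms whose random seed is fixed, since some seed attains at least the average success probability.

\subsection{Classical Lower Bound}\label{app:classical}

\begin{proof}[Proof of Proposition~\ref{prop:classical-lower}]
The unit vectors within distance $\varepsilon$ of a given output form a cap. It is a graph over an $(n-1)$-dimensional ball of some radius $r\le\varepsilon$, and its area is
\[
\int_{\|\y\|\le r}\frac{\dd\y}{\sqrt{1-\|\y\|^2}}\le r^{n-1}\int_{\|\y\|\le1}\frac{\dd\y}{\sqrt{1-\|\y\|^2}}.
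\]
The last integral is the area of a hemisphere. A decision tree of depth $T$ has at most $2^T$ outputs, so its average success probability is at most $2^{T-1}\varepsilon^{n-1}$.
\end{proof}

\subsection{Quantum Lower Bound: The Leading Term}\label{app:converse}

Let $\psi_t(\ba)$ be the state of the algorithm on input $\g=\ba/\|\ba\|$ just before query $t+1$, or just before the measurement if $t=T$. Put $\Psi_t(\ba)=\chi_n(\ba)\psi_t(\ba)$, and denote its components in an orthonormal basis by $\Psi_{t,j}\in L^2(\R^n)$. Define
\[
A\coloneqq-\nabla^2+\frac{\|\ba\|^2}4-\frac n2+1,\qquad Z_t(s)\coloneqq\sum_j\ip{\Psi_{t,j}}{A^s\Psi_{t,j}}.
\]
The operator $A$ is a harmonic oscillator. It has eigenvalue $k+1$ on $\chi_n$ times a Hermite polynomial of degree $k$. Hence $Z_0(s)=1$ and $Z_t(s)\ge Z_t(0)=1$ for $s\ge0$. The value $Z_t(s)$ does not depend on the basis, and input-independent unitaries do not change it.

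For a unit vector $\bd$, write $\ba=x\bd+\ba'$ with $\ba'\perp\bd$. Then $A=A_1+A'$, where
\begin{align}\label{eq:split}
A_1=-\partial_x^2+\frac{x^2}4+\frac12\ge1,\qquad A'=-\nabla_{\ba'}^2+\frac{\|\ba'\|^2}4-\frac{n-1}2\ge0 .
\end{align}
In particular $A\ge-\partial_x^2$. By Facts~\ref{fac:hardy} and~\ref{fac:heinz},
\begin{align}\label{eq:hardyA}
A^s\ge C_s\,|\ip{\ba}{\bd}|^{-2s}\qquad(0<s<\tfrac12).
\end{align}

\subsubsection{Progress made by one query}

Fix $t<T$, and use the Hadamard basis for the answer qubit. In this basis the oracle is diagonal. For almost every $\ba$, it multiplies component $j$ either by $1$ or by $\sgn\ip{\ba}{\bd_j}$, where the unit vector $\bd_j$ is proportional to the difference of the two queried points. Let $J$ be the set of indices of the second kind. For $j\in J$, let $\varphi_j(x)$ be the norm of $\ba'\mapsto\Psi_{t,j}(x\bd_j+\ba')$ in $L^2(\bd_j^\perp)$. Define
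\[
\mu(x)=\sum_{j\in J}\big(\varphi_j(x)^2+\varphi_j(-x)^2\big)\quad(x>0),\qquad M(s)=\int_0^\infty x^{-2s}\mu(x)\dd x .
\]
Thus $\mu$ is the density of the distance from $\ba$ to the queried hyperplane. We have $M(0)\le1$, and \eqref{eq:hardyA} gives
\begin{align}\label{eq:MZ}
C_sM(s)\le Z_t(s)\qquad(0<s<\tfrac12).
\end{align}
When $0<M(s)<\infty$, define probability densities $h^2$ (with $h\ge0$) and $k_s$ on $\R$ by
\[
h(u)^2=\frac{e^{(1-2s)u}\mu(e^u)}{M(s)},\qquad k_s(v)=\frac{(2\cosh(v/2))^{-1-2s}}{B_s},\qquad B_s=\frac{\Gamma(\frac12+s)^2}{\Gamma(1+2s)}.
\]
The normalization of $k_s$ is the beta integral $\int_0^\infty y^{s-1/2}(1+y)^{-1-2s}\dd y=B_s$. With $h_v(u)=h(u-v)$, let
\[
q=\frac{C_sM(s)}{Z_t(s)}\in[0,1],\qquad \delta=1-\int k_s(v)\ip{h}{h_v}\dd v\in[0,1].
\]
If $M(s)=0$, set $q=\delta=0$. Finally, let
\begin{align}\label{eq:K}
K_s\coloneqq\frac{1+\sin\alpha}{1-\sin\alpha},\qquad\text{so that}\qquad \ln K_s=2\int_0^\alpha\sec y\dd y=2\alpha+\frac{\alpha^3}3+O(\alpha^5).
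\end{align}

\begin{lemma}\label{lem:step}
For $0<s<1/2$,
\[
Z_{t+1}(s)\le K_sZ_t(s)\exp\big(-(1-K_s^{-1})\max\{1-q,\delta\}\big)\le K_sZ_t(s).
\]
\end{lemma}

\begin{proof}
By induction $Z_t(s)$ is finite. If $M(s)=0$, the query does not change the state, and the claim follows from $e^{-y}\ge1-y$. Assume $M(s)>0$.

The spectral theorem gives, for every $\psi\in L^2(\R^n)$,
\begin{align}\label{eq:subord}
\ip{\psi}{A^s\psi}=\frac{s}{\Gamma(1-s)}\int_0^\infty\big(\|\psi\|^2-\ip{\psi}{e^{-rA}\psi}\big)\frac{\dd r}{r^{1+s}} .
\end{align}
For $j\in J$, split $\Psi_{t,j}=\psi_++\psi_-$ according to the sign of $x=\ip{\ba}{\bd_j}$. The query turns this component into $\psi_+-\psi_-$. The bracket in~\eqref{eq:subord} thereby increases by $4\operatorname{Re}\ip{\psi_+}{e^{-rA}\psi_-}$. By~\eqref{eq:split}, $e^{-rA}=e^{-rA_1}\otimes e^{-rA'}$ and the second factor is a contraction. So by Fact~\ref{fac:heat}, the increase is at most
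\[
4\int_0^\infty\!\!\int_0^\infty\frac{e^{-(x+x')^2/4r}}{\sqrt{4\pi r}}\,\varphi_j(x)\varphi_j(-x')\dd x\dd x'.
\]
For $y>0$ we have
\[
\frac{s}{\Gamma(1-s)}\int_0^\infty\frac{e^{-y^2/4r}}{\sqrt{4\pi r}}\frac{\dd r}{r^{1+s}}=\frac{c_s}{y^{1+2s}},\qquad c_s=\frac{s\,4^s\,\Gamma(\frac12+s)}{\sqrt\pi\,\Gamma(1-s)}=\frac{\Gamma(1+2s)\sin\alpha}{\pi}.
\]
By the Cauchy--Schwarz inequality, $\sum_{j\in J}\big(\varphi_j(x)\varphi_j(-x')+\varphi_j(-x)\varphi_j(x')\big)\le\sqrt{\mu(x)\mu(x')}$. Symmetrizing in $x,x'$ and summing over $j$, we obtain
\[
Z_{t+1}(s)-Z_t(s)\le2c_s\int_0^\infty\!\!\int_0^\infty\frac{\sqrt{\mu(x)\mu(x')}}{(x+x')^{1+2s}}\dd x\dd x'=2c_sB_s\,M(s)(1-\delta).
\]
The equality is the substitution $x=e^u$, $x'=e^{u'}$, under which $x+x'=2e^{(u+u')/2}\cosh\frac{u-u'}2$. By~\eqref{eq:Cs}, $2c_sB_s=\frac2\pi\Gamma(\frac12+s)^2\sin\alpha=(K_s-1)C_s$. Hence
\[
\frac{Z_{t+1}(s)}{Z_t(s)}\le1+(K_s-1)\,q(1-\delta)\le K_s-(K_s-1)\max\{1-q,\delta\},
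\]
and the lemma follows from $1-y\le e^{-y}$.
\end{proof}

\subsubsection{Progress needed for success}

\begin{lemma}\label{lem:end}
For $0<s\le1/4$, the average success probability $p$ satisfies
\[
p\le\beta(s)\,e^{-2\alpha\Ts}Z_T(s),\qquad\text{where}\quad\beta(s)=\max\Big\{\frac{(8/s)^{2s}}{C_s},\ \frac{384^s}{1-s}\Big\}.
\]
The function $\beta$ is bounded on $(0,1/4]$ and tends to $1$ as $s\to0$.
\end{lemma}

\begin{proof}
Use the measurement basis. Let $\bv_j$ be the output on outcome $j$, and let $E_j$ be the cone of all $\ba$ with $\|\ba/\|\ba\|-\bv_j\|\le\varepsilon$. On $E_j$, the distance $r_j(\ba)$ from $\ba$ to the line $\R\bv_j$ is at most $\varepsilon\|\ba\|$. The state $\psi_T(\ba)$ depends only on the direction of $\ba$, which is independent of $\|\ba\|$ for $\ba\sim\mathcal N(0,I_n)$. So for every function $\omega\ge0$,
\begin{align}\label{eq:radial}
\sum_j\int_{E_j}\omega(\|\ba\|)\,|\Psi_{T,j}(\ba)|^2\dd\ba=p\cdot\E\,\omega(\|\ba\|).
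\end{align}

Suppose $n\le8/s$. Apply~\eqref{eq:hardyA} to component $j$ with some $\bd\perp\bv_j$, so that $|\ip{\ba}{\bd}|\le r_j(\ba)$. By~\eqref{eq:radial} and Jensen's inequality,
\[
Z_T(s)\ge C_s\,p\,\E(\varepsilon\|\ba\|)^{-2s}\ge C_s\,p\,(\varepsilon^2n)^{-s}=C_s\,p\,n^{-2s}e^{2\alpha\Ts},
\]
which gives the claim in this case.

Suppose $n>8/s$, so that $n>32$. Use~\eqref{eq:split} with $\bd=\bv_j$, and apply Fact~\ref{fac:hardy} with exponent $1$ in dimension $n-1$. This gives
\[
A\ge1+\frac{(n-3)^2}{4r_j^2}+\frac{r_j^2}4-\frac{n-1}2=\frac{(n-3-r_j^2)^2}{4r_j^2}.
\]
If $\ba\in E_j$ and $\|\ba\|^2\le3n/2$, then $r_j^2\le3\varepsilon^2n/2\le3n/4$. The right side is then at least $(n/8)^2/(6\varepsilon^2n)=n/(384\varepsilon^2)$. By Chebyshev's inequality, $\Pr[\|\ba\|^2>3n/2]\le8/n<s$. Fact~\ref{fac:heinz} and~\eqref{eq:radial} now give $Z_T(s)\ge p(1-s)\,384^{-s}e^{2\alpha\Ts}$.
\end{proof}

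\subsubsection{Proof of Theorem~\ref{thm:converse}}

Take $\alpha=\frac12\sqrt{1-T/\Ts}$, so that $s<1/4$. Since $\sec y\le1+y^2$ on $[0,1]$, we have $\ln K_s\le2\alpha+\frac23\alpha^3$. Lemma~\ref{lem:step} gives $Z_T(s)\le K_s^T$. By Lemma~\ref{lem:end},
\[
p\le\beta(s)\exp\big(-2\alpha(\Ts-T)+\tfrac23\alpha^3\Ts\big)=\beta(s)\exp\Big(-\frac{11}{12}\cdot\frac{(\Ts-T)^{3/2}}{\sqrt{\Ts}}\Big).
\]
As $\beta$ is bounded, this proves the theorem.\qed

\subsection{Quantum Lower Bound: The Second-Order Term}\label{app:second}

In this subsection, $o(\cdot)$ and $O(\cdot)$ refer to $s\to0$. They are uniform in $n$, in $t$, and in the algorithm.

\subsubsection{An uncertainty principle for one query}

\begin{lemma}\label{lem:uncertainty}
There is an absolute constant $s_0>0$ with the following property. If $0<s\le s_0$, $1.01\le Y\le4$, and $Z_t(2s)\le(Y-0.01)Z_t(s)^2$, then
\[
Z_{t+1}(s)\le K_sZ_t(s)\exp\Big(-\frac{\alpha^3}{Y-1}\Big).
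\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:step}, in which $1-K_s^{-1}=(2+o(1))\alpha$. If $1-q\ge s$, then for small $s$ we have $(1-K_s^{-1})(1-q)\ge\alpha s\ge100\alpha^3\ge\alpha^3/(Y-1)$, as required.

Now let $q>1-s$, and put $y=Y-1.005\in[0.005,3]$. By~\eqref{eq:MZ} with exponent $2s$,
\[
\frac{M(0)M(2s)}{M(s)^2}\le\frac{C_s^2}{q^2C_{2s}}\cdot\frac{Z_t(2s)}{Z_t(s)^2}\le(1+o(1))(Y-0.01)\le1+y .
\]
Let $X,X'$ be independent with density $h^2$, mean $\bar u$, and variance $V$. The left side above equals
\[
\E e^{2sX}\cdot\E e^{-2sX'}=\E\cosh(2s(X-X'))\ge1+4s^2V .
\]
Hence $4V\le y/s^2$.

We next use the standard Hellinger form of the Cram\'er--Rao argument. The density $h_v^2$ has mean $\bar u+v$ and variance $V$. By the Cauchy--Schwarz inequality,
\[
|v|=\Big|\int\big(u-\bar u-\tfrac v2\big)(h_v+h)(h_v-h)\dd u\Big|\le\sqrt{4V+v^2}\;\|h_v-h\|.
\]
Since $1-\ip{h}{h_v}=\frac12\|h_v-h\|^2$, it follows that
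\[
\delta\ge\int\frac{v^2k_s(v)}{2(4V+v^2)}\dd v\ge\frac{s^2}{2y}\int\frac{v^2k_s(v)}{1+200s^2v^2}\dd v .
\]
By dominated convergence, the last integral tends to $\int\frac{v^2}{2\pi\cosh(v/2)}\dd v=\pi^2$. Therefore $(1-K_s^{-1})\delta\ge(1-o(1))\alpha^3/y$. For small $s$ this is at least $\alpha^3/(Y-1)$, because $(Y-1)/y\ge1+1/600$.
\end{proof}

\subsubsection{Accumulating the loss}

Call a pair $(\theta,\kappa)$ of nonnegative constants \emph{admissible} if
\[
\ln Z_t(s)\le2\alpha t-\kappa+o(1)\qquad\text{at }t=\lfloor\theta/\alpha^3\rfloor
\]
for all algorithms that make at least $t$ queries. The pair $(0,0)$ is admissible, since $Z_0(s)=1$.

\begin{lemma}\label{lem:bootstrap}
If $(\theta,\kappa)$ is admissible, then so is $(\theta/8+0.32,\ \kappa/2+1/4)$.
\end{lemma}

\begin{proof}
Let $t_0=\lfloor\theta/(2\alpha)^3\rfloor$ and $t_1=\lfloor(\theta/8+0.32)/\alpha^3\rfloor$, so that $\alpha^3(t_1-t_0)=0.32+o(1)$. Apply the hypothesis with exponent $2s$ at time $t_0$, and then Lemma~\ref{lem:step} and~\eqref{eq:K} with exponent $2s$. For $t_0\le t\le t_1$, this gives
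\begin{align}\label{eq:double}
\ln Z_t(2s)\le4\alpha t-\kappa+\tfrac83\alpha^3(t-t_0)+o(1).
\end{align}
Define $Y_t$ by
\begin{align}\label{eq:Y}
\ln Y_t=4\alpha t-\kappa+\tfrac83\alpha^3(t-t_0)+0.02-2\ln Z_t(s).
\end{align}
The ratio $\rho_t=Z_t(2s)/Z_t(s)^2$ is at least $1$, by the Cauchy--Schwarz inequality and $Z_t(0)=1$. For small $s$, \eqref{eq:double} gives $Y_t\ge1.01\rho_t\ge\rho_t+0.01$. So Lemma~\ref{lem:uncertainty} applies with $Y=Y_t$ whenever $Y_t\le4$.

By Lemma~\ref{lem:step}, we always have
\[
\ln Y_{t+1}-\ln Y_t\ge4\alpha+\tfrac83\alpha^3-2\ln K_s=2\alpha^3-O(\alpha^5)>0 .
\]
Suppose that $Y_{t_1}\le4$. Then $Y_t\le4$ for all $t\in[t_0,t_1]$, and Lemma~\ref{lem:uncertainty} improves the last bound to
\[
\ln Y_{t+1}-\ln Y_t\ge2\alpha^3+\frac{2\alpha^3}{Y_t-1}-O(\alpha^5)=\frac{2\alpha^3}{1-1/Y_t}-O(\alpha^5).
\]
The function $H(z)=z+e^{-z}-1$ is nonnegative, increasing, and convex for $z\ge0$, and $H'(\ln Y)=1-1/Y$. Hence $H(\ln Y_{t+1})-H(\ln Y_t)\ge2\alpha^3-O(\alpha^5)$. Summing over $t_0\le t<t_1$ gives $H(\ln4)\ge0.64-o(1)$. For small $s$ this contradicts $H(\ln4)=\ln4-\frac34<0.637$.

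Thus $Y_{t_1}>4$. By~\eqref{eq:Y},
\[
2\ln Z_{t_1}(s)\le4\alpha t_1-\kappa+\tfrac83\cdot0.32+0.02-\ln4+o(1)\le4\alpha t_1-\kappa-\tfrac12+o(1).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:second}}

Starting from $(0,0)$, three applications of Lemma~\ref{lem:bootstrap} show that $(0.32,\frac14)$, $(0.36,\frac38)$, and $(0.365,\frac7{16})$ are admissible.

Consider a $T$-query algorithm with average success probability at least $2/3$. By Theorem~\ref{thm:converse}, $T\ge\Ts/2$ once $\Ts$ is large. Choose $\alpha=(0.365/T)^{1/3}$, so that $s\to0$ as $\Ts\to\infty$. Lemma~\ref{lem:end} and admissibility give
\[
2\alpha\Ts-\ln\tfrac32-o(1)\le\ln Z_T(s)\le2\alpha T-\tfrac7{16}+o(1).
\]
Since $\frac7{16}-\ln\frac32>0.032$, we get $2\alpha(T-\Ts)\ge0.03$ when $\Ts$ exceeds an absolute constant. In particular $T>\Ts$, and
\[
T-\Ts\ge0.015\Big(\frac{T}{0.365}\Big)^{1/3}\ge\frac{\Ts^{1/3}}{50}.
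\]
This proves Theorem~\ref{thm:second}. Together with Theorem~\ref{thm:upper}, it proves Theorem~\ref{thm:main}.\qed

\end{document}
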